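# Exponential Lower Bounds for Learning Total Nondeterministic Sanitizers with Transducer Hypotheses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of recovering a string sanitizer from membership and equivalence queries. Argyros, Stais, Kiayias and Keromytis (S&P 2016) state that total single-valued transducers with bounded lookahead can be learned with polynomially many queries, and give an algorithm whose hypotheses are transducers. We prove, with no complexity assumption, that no efficient algorithm of this kind exists for the class as they define it. For $n$-state targets, a learner that submits transducers needs either $2^{\Omega(n^{1/30})}$ queries or a hypothesis with $2^{\Omega(n^{1/30})}$ states. This holds for randomized learners, binary alphabets, short counterexamples, and targets whose states are all accepting and whose only nondeterministic step is the first. The bound is optimal up to the power of $n$. The same targets can be learned in polynomial time with weighted automata as hypotheses.**

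**We also show that, over an alphabet of size $O(n^3)$, a deterministic learner with polynomially many membership queries needs $\Omega(n^2)$ equivalence queries, whatever its hypotheses. The published bound for these targets is $n$.**

## I. Introduction

A sanitizer rewrites untrusted input before it reaches a browser or a database. Once the sanitizer is modelled as a finite state transducer, an auditor can decide whether it is idempotent, whether it agrees with another sanitizer, and whether it can emit an attack string. When the code is unavailable, the model has to be inferred from queries.

Deterministic transducers can be inferred in polynomial time [2], [3]. Many sanitizers, however, are most naturally written with nondeterminism. Argyros et al. [1] therefore consider nondeterministic transducers that produce exactly one output on every input and never spend long in non-accepting states. They call the last property *bounded lookahead*. Their Theorem 3 states that such a transducer can be learned with

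$$O\big(|\Sigma|\,n\,(mn+|\Sigma|+kn)(n+\max\{m,n\})\big) \tag{1}$$

membership queries and $n+k$ equivalence queries. Here $n$ is the number of states, $k$ is the number of lookahead paths through non-accepting states, and $m$ is the length of the longest counterexample.

There is a good reason to expect such a theorem. A total transducer must justify every answer by a run, negative answers included. It thus resembles a language for which both the language and its complement have small nondeterministic automata. The cryptographic hardness of learning nondeterministic automata [4] does not cover this case. For Boolean functions, the analogous promise of a small DNF and a small CNF gives a polynomial time learner [5].

In this paper we show that the promise is not enough for a learner that works with transducers. We construct a function that has no small transducer, together with a random small *total* transducer that agrees with it on any given input with overwhelming probability. A teacher can then answer according to the first function for exponentially many rounds, and every small hypothesis is refuted.

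### A. Limitations

Our results concern the class defined in [1]. The algorithm of [1] handles a deterministic machine extended by an explicit list of lookahead paths. We prove nothing against that narrower class, and the experiments of [1] are unaffected.

The exponential bound applies to hypotheses that are one-way finite transducers, and Section VI shows that some such restriction is necessary. We have not optimized the exponent $1/30$. The quadratic bound allows all hypotheses, but it is proved for deterministic learners and a growing alphabet.

### B. Contributions

**Exponential lower bound:** Total single-valued binary transducers with bounded lookahead need $2^{\Omega(n^{1/30})}$ queries or transducer hypotheses of that size (Theorem 1). The same holds for learning languages with nondeterministic automata as hypotheses, even if both the language and its complement have $n$-state unambiguous automata (Corollary 1).

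**Arbitrary hypotheses:** Over alphabets of size $O(n^3)$, deterministic learners with polynomially many membership queries need $\Omega(n^2)$ equivalence queries (Theorem 2). So Theorem 3 of [1] fails as stated, even if hypothesis size and running time are ignored.

**Tightness:** Standard techniques show that polynomially many queries suffice for our binary targets once hypotheses are exponentially large or weighted (Proposition 1).

The proofs are collected in the appendix.

## II. Preliminaries

### A. Automata and Transducers

Logarithms are to base 2. NFA stands for nondeterministic finite automaton. An NFA is *unambiguous* if no word has two accepting runs.

A *transducer* is an NFA whose transitions read at most one letter and write a string. It is *single-valued* if each input has at most one output over all accepting runs, and *total* if each input has at least one.

Let $\mathcal T_n(\Sigma)$ be the class of total single-valued transducers over $\Sigma$ with at most $n$ states, in which every state is accepting and every transition reads one letter and writes one bit. Bounded lookahead in [1] means that the number of consecutive non-accepting states on a run is bounded. Members of $\mathcal T_n(\Sigma)$ satisfy this with bound zero, and they have $k=0$ lookahead paths.

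Our targets report a single decision. For $U\subseteq\Sigma^L$, let $f_U:\Sigma^*\to\{0,1\}^*$ be the following length-preserving function. Its output at position $L+1$ is 1 if the first $L$ input letters form a word of $U$. All other output bits are 0.

**Definition 1.** A *certifier* for $U\subseteq\Sigma^L$ is an NFA with layers of states $0,\dots,L$. Its initial states are in layer 0, and each transition advances one layer. Some states of layer $L$ carry a *verdict*, 0 or 1. Every $w\in\Sigma^L$ must have a run that ends in a verdict. Every verdict reached on $w$ must be 1 if $w\in U$, and 0 otherwise. The certifier is *unambiguous* if each $w$ has exactly one run that ends in a verdict.

Certifiers are the layered case of self-verifying automata [6].

**Lemma 1.** *If $U\subseteq\Sigma^L$, with $L\ge1$, has a certifier with $s$ states, then $f_U$ is computed by a member of $\mathcal T_{s+1}(\Sigma)$.*

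### B. Learning Model

The learner knows $n$ and $\Sigma$, and it makes two kinds of queries about the target function $f$.

- A *membership query* on $w$ returns $f(w)$.
- An *equivalence query* on $H$ either confirms that $H$ computes $f$, or returns a word $w$ on which the set of outputs of $H$ is not $\{f(w)\}$.

A transducer submitted as a hypothesis may be partial or multi-valued, and it may have $\varepsilon$-transitions and unbounded lookahead. As usual, a resource bound involving $m$ must hold at every moment, with $m$ the length of the longest counterexample received so far.

## III. A Language with No Small Automaton for Its Complement

We define a language $Z$ whose words are sequences of blocks. Each block has at most one *winner*, and whether a given name wins can be checked with little memory. Certifying that nobody wins will be expensive.

**Technical Description.** Fix a power of two $\ell\ge8$. Put $K=\ell^3$ and $\kappa=\log K$. Let $F$ be the field with $K$ elements. We call its elements *names* and identify them with $\kappa$-bit strings. For $S\subseteq F$, let $\langle S\rangle\in\{0,1\}^K$ be the characteristic vector of $S$.

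### A. Slots

A *slot* is a word $\langle S\rangle\langle T\rangle$ of length $2K$. It *marks* the names in $S\cap T$. The next lemma says that a small NFA can certify that a name is unmarked for only a few names at once.

**Lemma 2.** *Let $A$ be an NFA with $N$ states and no $\varepsilon$-transitions. There is a slot $z$ that marks no name and has the following property. Whenever $z$ leads from a state $p$ to a state $p'$, there is a set $W\subseteq F$ with $|W|\le6\log N$ such that, for all $\alpha\notin W$ and all $\beta\ne\alpha$, some slot that marks $\alpha$ but not $\beta$ also leads from $p$ to $p'$.*

### B. Blocks

Partition $F$ into $\ell^2$ sets $J_1,\dots,J_{\ell^2}$ of size $\ell$. A *block* consists of the following slots, in order:

1. $2\kappa$ *key slots*;
2. for each $e=1,\dots,\ell^2$, the slots $Y_j$ with $j\in J_e$, followed by one slot $X_e$;
3. $\kappa$ *pointer slots*.

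Each name $\alpha$ reads one bit from each slot, namely whether the slot marks $\alpha$. The key slots give it a pair $(a,b)\in F^2$, and hence a *schedule* $\sigma_\alpha(j)=aj+b$. The pointer slots give it a name $\mathrm{next}(\alpha)$.

We say that $\alpha$ *misses* $j$ if $\sigma_\alpha(j)\ne\alpha$ and $Y_j$ does not mark $\sigma_\alpha(j)$.

**Definition 2.** The name $\alpha$ *wins* the block if $\sigma_\alpha$ is a bijection and both of the following hold.

- (W1) Every $X_e$ marks $\alpha$, and no $Y_j$ marks $\alpha$.
- (W2) For every $e$, the name $\alpha$ misses at most one $j\in J_e$. If it misses $j\in J_e$, then $X_e$ does not mark $\sigma_\alpha(j)$.

A winner thus visits its rivals in the order of its schedule and finds a violation of (W1) for each of them. An NFA that tries to refute all names has two options. It can watch the $X$-slots, but there are too few of them. It can watch the $Y$-slots, but then it must catch every schedule twice within one group $J_e$.

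**Lemma 3.** *A block has at most one winner. Given $\alpha$ and the current input position, a deterministic tester with $O(K^2\ell)$ memory states decides whether $\alpha$ wins and computes $\mathrm{next}(\alpha)$.*

### C. The Cycle of Winners

Let $B=\ell K$, and let $L$ be the total length of $B$ blocks:

$$L=B\cdot 2K\cdot(3\kappa+K+\ell^2)=O(\ell^{10}).$$

Every word of $\{0,1\}^L$ is a sequence of $B$ blocks. Write $\mathrm{next}_i$ for the pointer function of block $i$.

**Definition 3.** The language $Z\subseteq\{0,1\}^L$ consists of the words in which every block $i$ has a winner $\alpha_i$, and $\mathrm{next}_i(\alpha_i)=\alpha_{i+1}$ for all $i$, where $\alpha_{B+1}=\alpha_1$.

**Lemma 4.** *If the words of length $L$ accepted by an NFA are exactly those outside $Z$, then the NFA has more than $2^{\ell/12}$ states.*

## IV. Learning with Transducer Hypotheses

Membership in $Z$ becomes easy to decide once the winner of any single block is known. The pointers then name the only possible winner of every other block. Our targets look for such a starting point by trying one secret name in each block.

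**Technical Description.** For $r=(r_1,\dots,r_B)\in F^B$, define

$$Z_r=\{w\in Z:\ r_i\text{ wins block }i\text{ of }w\text{ for some }i\}.$$

A word of $Z$ has exactly one winner in each block. So for uniformly random $r$ and every fixed input $u$,

$$\Pr_r\big[f_{Z_r}(u)\ne f_Z(u)\big]\le(1-1/K)^B\le e^{-\ell}. \tag{2}$$

If all of its tries fail, a certifier for $Z_r$ may answer 0. It never has to show that a block has no winner, and this is why it can be small and total.

**Lemma 5.** *Every $Z_r$ has an unambiguous certifier with $O(\ell^{30})$ states whose only nondeterminism is the choice of the initial state. The languages $Z_r$ are pairwise distinct.*

We can now state the main result.

**Theorem 1.** *For every power of two $\ell\ge8$ there are $n=O(\ell^{30})$, a distribution on targets in $\mathcal T_n(\{0,1\})$, and a teacher with the following property. Consider any learner, possibly randomized, whose equivalence queries are transducers with at most $2^{\ell/12}$ states. For every $q$, with probability at least $1-(q+1)e^{-\ell}$:*

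1. *every equivalence query among the first $q$ queries receives a counterexample of length $O(\ell^{10})$; and*
2. *the learner does not halt with a correct description of the target within $q$ queries.*

For a given large $n$, take the largest admissible $\ell$. A learner that succeeds with probability $1/2$ then needs $2^{\Omega(n^{1/30})}$ queries or a hypothesis with $2^{\Omega(n^{1/30})}$ states. In particular, no learner with transducer hypotheses runs in time polynomial in $n$ and $m$. While its counterexamples are short, it has time neither to ask that many queries nor to write such a hypothesis.

**Corollary 1.** *The conclusion of Theorem 1 also holds for learning binary languages with NFA hypotheses of at most $2^{\ell/12}$ states, where every target and its complement have unambiguous NFAs with $O(\ell^{30})$ states.*

## V. Learning with Arbitrary Hypotheses

For a deterministic target, each counterexample exposes a new state, so $n$ equivalence queries suffice. We now show that a total nondeterministic target with $O(b)$ states can hide $b^2$ independent passwords. Each password has a two-part address. Runs with verdict 1 remember one part, and runs with verdict 0 remember the other.

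**Technical Description.** Let $b=2^d$ with $d\ge1$, let $h\ge2$, and write $[b]=\{1,\dots,b\}$. Put $\Sigma=\{0,1\}^d\times\{0,1\}^d\times[b]$. A table $\pi$ assigns a password $\pi(x,y)\in[b]^h$ to each of the $b^2$ addresses $(x,y)$.

Consider a word $w=(x_1,y_1,c_1)\cdots(x_h,y_h,c_h)$. Let $i(w)$ be the first bit position at which $x_1,\dots,x_h$ do not all agree, or $\infty$ if there is none. Define $j(w)$ in the same way from $y_1,\dots,y_h$. The word $w$ belongs to $U_\pi$ exactly when one of the following holds:

- $i(w)<\infty$ and $i(w)\le j(w)$;
- $i(w)=j(w)=\infty$ and $(c_1,\dots,c_h)=\pi(x_1,y_1)$.

**Theorem 2.** *Every $f_{U_\pi}$ is computed by a member of $\mathcal T_n(\Sigma)$, where $n=O(hb)$ and $|\Sigma|=b^3$. Using only counterexamples of length $h+1$, a teacher can force any deterministic learner for these targets to make $b^h-1$ membership queries or $b^2$ equivalence queries. The hypotheses may be arbitrary.*

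Any polynomial budget of membership queries is below $b^h-1$ for a suitable constant $h$ and large $b$. This gives the $\Omega(n^2)$ bound.

For comparison with [1], take $h=9$. Then $m=10$ and $k=0$, so (1) is $O(b^8)$ and $n+k=O(b)$. For large $b$, Theorem 2 shows that these two bounds cannot both hold.

## VI. Tightness of the Lower Bound

The following are applications of known algorithms [7], [8]. They show that the restrictions on hypotheses in Theorem 1 are needed.

**Proposition 1.**

1. *The class $\mathcal T_n(\{0,1\})$ can be learned with $O(n^2+\log m)$ queries, using deterministic transducers with $2^{O(nm)}$ states as hypotheses.*
2. *The targets $f_{Z_r}$ can be learned in time polynomial in $n$ and $m$, using hypotheses that compute each output bit by a weighted automaton over $\mathrm{GF}(2)$.*

So for counterexamples of length at most $n$, the least hypothesis size at which $\mathcal T_n(\{0,1\})$ can be learned with polynomially many queries and transducer hypotheses is $2^{n^{\Theta(1)}}$.

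## VII. Related Work

Angluin [9] gave a polynomial time learner for deterministic automata. Vilar [2] and Shahbaz and Groz [3] extended it to deterministic transducers. The learner for residual NFAs of Bollig et al. [10] is polynomial in the size of the minimal deterministic automaton, which can be exponentially larger than an equivalent self-verifying automaton [11]. That gap alone gives no lower bound in our setting, because each of our targets is itself a small admissible hypothesis.

The closest negative results are those of Angluin [12] and of Angluin and Kharitonov [4]. The first is unconditional but allows no membership queries. The second allows membership queries and all efficiently computable hypotheses, but it needs a cryptographic assumption and concerns general NFAs. We know of no earlier superpolynomial lower bound, with both kinds of queries and nondeterministic hypotheses, for total transducers or self-verifying automata.

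Answering according to a function outside the hypothesis class is the certificate method of Hellerstein et al. [13] and Hegedűs [14]. Our task was to find such a function that total targets can imitate. The adversary in Theorem 2 follows the password arguments used for deterministic automata by Balcázar et al. [15]. The new element there is the storage of quadratically many passwords.

Lemma 4 is related to the complementation of unambiguous automata, studied by Raskin [16], by Göös, Kiefer and Yuan [17], and recently in [18]. The bounds in those papers are at most quasi-polynomial, which is too weak for Theorem 1, so we prove the lemma directly. Lemma 2 is a variant of the standard rectangle argument for set disjointness.

Two ideas come from decision tree complexity. Linking the parts of a certificate by pointers is due to Göös, Pitassi and Watson [19], and Ambainis et al. [20] use such links to let a randomized algorithm recover a certificate from one sampled part. Giving each candidate its own record of a witness, as our key slots do, follows the cheat sheets of Aaronson, Ben-David and Kothari [21].

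## VIII. Conclusions and Future Work

Totality, single-valuedness and bounded lookahead in the sense of [1] do not make a sanitizer efficiently learnable with transducer hypotheses. An efficient learner has to restrict nondeterminism further or use another representation.

Three questions remain open. What is the best power of $n$ in Theorem 1? Does the theorem extend to pushdown transducers as hypotheses? Do $O(n^2)$ equivalence queries and polynomially many membership queries suffice over every alphabet when hypotheses are unrestricted?

## References

[1] G. Argyros, I. Stais, A. Kiayias, A. D. Keromytis, "Back in black: Towards formal, black box analysis of sanitizers and filters," IEEE S&P, 2016.

[2] J. M. Vilar, "Query learning of subsequential transducers," ICGI, 1996.

[3] M. Shahbaz, R. Groz, "Inferring Mealy machines," FM, 2009.

[4] D. Angluin, M. Kharitonov, "When won't membership queries help?" JCSS, 1995.

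[5] N. H. Bshouty, "Exact learning Boolean functions via the monotone theory," Information and Computation, 1995.

[6] P. Ďuriš, J. Hromkovič, J. Rolim, G. Schnitger, "Las Vegas versus determinism for one-way communication complexity, finite automata, and polynomial-time computations," STACS, 1997.

[7] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon, "Oracles and queries that are sufficient for exact learning," JCSS, 1996.

[8] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, S. Varricchio, "Learning functions represented as multiplicity automata," JACM, 2000.

[9] D. Angluin, "Learning regular sets from queries and counterexamples," Information and Computation, 1987.

[10] B. Bollig, P. Habermehl, C. Kern, M. Leucker, "Angluin-style learning of NFA," IJCAI, 2009.

[11] G. Jirásková, G. Pighizzini, "Optimal simulation of self-verifying automata by deterministic automata," Information and Computation, 2011.

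[12] D. Angluin, "Negative results for equivalence queries," Machine Learning, 1990.

[13] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, D. Wilkins, "How many queries are needed to learn?" JACM, 1996.

[14] T. Hegedűs, "Generalized teaching dimensions and the query complexity of learning," COLT, 1995.

[15] J. L. Balcázar, J. Díaz, R. Gavaldà, O. Watanabe, "The query complexity of learning DFA," New Generation Computing, 1994.

[16] M. Raskin, "A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton," ICALP, 2018.

[17] M. Göös, S. Kiefer, W. Yuan, "Lower bounds for unambiguous automata via communication complexity," ICALP, 2022.

[18] "d-DNNF is not polynomially closed under negation," arXiv:2612.32138, 2026.

[19] M. Göös, T. Pitassi, T. Watson, "Deterministic communication vs. partition number," FOCS, 2015.

[20] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs, "Separations in query complexity based on pointer functions," STOC, 2016.

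[21] S. Aaronson, S. Ben-David, R. Kothari, "Separations in query complexity using cheat sheets," STOC, 2016.

## Appendix: Proofs of Theorems and Lemmas

*Proof (of Lemma 1).* Merge the initial states into one, and let every transition write 0. Add a sink that loops on every letter and writes 0. From each state with verdict $v$, add a transition to the sink on every letter, writing $v$. Make all states accepting.

An input of length at most $L$ is a prefix of a word of length $L$. So it has a run, and all its runs write only zeros. The runs on a longer input correspond to the runs on its first $L$ letters that end in a verdict. At least one exists, and all of them write the value of $f_U$. ∎

*Proof (of Lemma 2).* For states $p,u,p'$, let $\mathcal S(p,u,p')$ be the family of sets $S\subseteq F$ such that $\langle S\rangle$ leads from $p$ to $u$ and $\langle F\setminus S\rangle$ leads from $u$ to $p'$. The families of size less than $2^K/N^3$ together contain fewer than $2^K$ sets. Choose $S^*$ in none of them, and put $z=\langle S^*\rangle\langle F\setminus S^*\rangle$. This slot marks no name.

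Suppose that $z$ leads from $p$ to $p'$ with middle state $u$. Then $\mathcal S=\mathcal S(p,u,p')$ contains $S^*$, so $|\mathcal S|\ge2^K/N^3$. For a name $\alpha$, let $\chi_\alpha:\mathcal S\to\{0,1\}$ indicate whether a set contains $\alpha$. Let $W$ consist of the names $\alpha$ for which $\chi_\alpha$ is constant or equals $\chi_\beta$ for some $\beta\ne\alpha$.

The names in $W$ account for at most $|W|/2$ distinct nonconstant functions. A member of $\mathcal S$ is determined by the values of these functions and of the $\chi_\alpha$ with $\alpha\notin W$. Hence $|\mathcal S|\le2^{K-|W|/2}$, which gives $|W|\le6\log N$.

Now let $\alpha\notin W$ and $\beta\ne\alpha$. Some $R\in\mathcal S$ contains exactly one of $\alpha$ and $\beta$.

- If $\alpha\in R$, take $S=R$ and any $S'\in\mathcal S$ that omits $\alpha$.
- If $\beta\in R$, take $S'=R$ and any $S\in\mathcal S$ that contains $\alpha$.

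These choices exist because $\chi_\alpha$ is not constant. The slot $\langle S\rangle\langle F\setminus S'\rangle$ leads from $p$ through $u$ to $p'$. It marks the set $S\setminus S'$, which contains $\alpha$ but not $\beta$. ∎

*Proof (of Lemma 3).* Suppose that distinct names $\alpha$ and $\beta$ both win. Let $j=\sigma_\alpha^{-1}(\beta)$, and let $J_e$ be the group containing $j$. By (W1) for $\beta$, the slot $Y_j$ does not mark $\beta$, so $\alpha$ misses $j$. By (W2) for $\alpha$, the slot $X_e$ does not mark $\beta$. This contradicts (W1) for $\beta$.

The tester stores the key ($K^2$ values), the missed index of the current group if there is one ($\ell+1$ values), and a failure bit. In each slot it needs the marks of at most two names, and it knows both names when the slot begins. It therefore carries at most two bits from the first half of the slot to the second. On reaching the pointer slots, it discards the key and stores the pointer instead. ∎

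*Proof (of Lemma 4).* Suppose that such an NFA has $N\le2^{\ell/12}$ states. We can remove $\varepsilon$-transitions without adding states. Take $z$ from Lemma 2, and let $w^*\in\{0,1\}^L$ have $z$ in every slot. No name satisfies (W1), so $w^*\notin Z$. Fix an accepting run on $w^*$.

For each slot, apply Lemma 2 to the states of the run at the two ends of that slot. This gives a set $W$ of at most $\ell/2$ names, which we call *watched* in the slot. We will replace slots by other slots with the same end states. Any combination of such replacements is again accepted.

*Choosing the winners.* A block has $3\kappa+\ell^2<2\ell^2$ slots other than its $Y$-slots. Together they watch fewer than $\ell^3=K$ names. In each block $i$, choose a name $\alpha_i$ that none of these slots watches.

*Choosing the schedules.* Fix a block. Draw $\sigma(j)=aj+b$ with $a\in F\setminus\{0\}$ and $b\in F$ uniform and independent. For $j\ne j'$, the pair $(\sigma(j),\sigma(j'))$ is uniform over the $K(K-1)$ pairs of distinct names.

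Call $j$ *blocked* if $\sigma(j)$ is watched in $Y_j$. There are $K(\ell-1)/2$ unordered pairs of indices that lie in a common group. The expected number of these pairs with both indices blocked is at most

$$\frac{K(\ell-1)}{2}\cdot\frac{(\ell/2)^2}{K(K-1)}=\frac{(\ell-1)\ell^2}{8(\ell^3-1)}<1.$$

So we can fix a schedule $\sigma$ for this block with at most one blocked index in each group.

*Replacing the slots.* In block $i$, write $\alpha=\alpha_i$ and use Lemma 2 as follows.

1. In each key slot and each pointer slot, either keep $z$ or substitute a slot that marks $\alpha$. Choose so that $\sigma_\alpha=\sigma$ and $\mathrm{next}_i(\alpha)=\alpha_{i+1}$, where $\alpha_{B+1}=\alpha_1$.
2. If $j$ is not blocked and $\sigma(j)\ne\alpha$, substitute for $Y_j$ a slot that marks $\sigma(j)$ but not $\alpha$. Otherwise keep $z$. Now no $Y$-slot marks $\alpha$, and $\alpha$ misses only blocked indices.
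3. For each $X_e$, substitute a slot that marks $\alpha$. If $\alpha$ misses some $j\in J_e$, then this $j$ is unique and $\sigma(j)\ne\alpha$. In that case choose the slot so that it does not mark $\sigma(j)$.

In the resulting word, $\alpha_i$ wins block $i$ for every $i$, and the pointers form the required cycle. This word lies in $Z$ and is accepted, a contradiction. ∎

*Proof (of Lemma 5).* The certifier begins by guessing a name $\gamma$, and sets $c_1=\gamma$. In block $i$ it runs two testers from Lemma 3, one for $c_i$ and one for $r_i$. Call block $i$ a *hit* if $r_i$ wins it. At the end of the block, the certifier sets

$$c_{i+1}=\begin{cases}\mathrm{next}_i(r_i)&\text{if block }i\text{ is a hit},\\ \mathrm{next}_i(c_i)&\text{otherwise.}\end{cases}$$

Two flags record whether there has been a hit and whether every $c_i$ has won its block. Verdicts are assigned as follows.

- If there was no hit, the run with $\gamma=0$ has verdict 0.
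- If there was a hit, a run with $c_{B+1}=\gamma$ has verdict 1 when every $c_i$ won its block, and verdict 0 otherwise.
- All other runs have no verdict.

Which blocks are hits does not depend on $\gamma$. After the first hit, the names $c_i$ do not depend on $\gamma$ either. So on every word, exactly one run has a verdict.

Suppose that this verdict is 1. Then every $c_i$ wins block $i$. In each hit, $r_i=c_i$ because winners are unique. Hence $c_{i+1}=\mathrm{next}_i(c_i)$ for all $i$, and $c_{B+1}=c_1$. The word is in $Z$ and has a hit, so it is in $Z_r$.

Conversely, take a word of $Z_r$ with winners $\alpha_1,\dots,\alpha_B$. By induction, the run with $\gamma=\alpha_1$ has $c_i=\alpha_i$ for all $i\le B+1$. Its verdict is therefore 1.

A state consists of the position, $\gamma$, the current $c_i$, the states of the two testers, and the flags. The name $r_i$ is determined by the position. The number of states is

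$$O\big(L\cdot K^2\cdot(K^2\ell)^2\big)=O(\ell^{10}\cdot\ell^{6}\cdot\ell^{14})=O(\ell^{30}).$$

For distinctness, observe that every $(\alpha_1,\dots,\alpha_B)\in F^B$ is the winner sequence of some word of $Z$. In block $i$, let the $X$-slots mark exactly $\alpha_i$ and the $Y$-slots mark exactly the other names. Give $\alpha_i$ the identity schedule and the pointer $\alpha_{i+1}$. The winner sequences of $Z\setminus Z_r$ therefore form the set $\prod_i(F\setminus\{r_i\})$, and this set determines $r$. ∎

*Proof (of Theorem 1).* The target is $f_{Z_r}$ for uniformly random $r$. By Lemmas 1 and 5, it is computed by a member of $\mathcal T_n(\{0,1\})$ with $n=O(\ell^{30})$.

We first claim that every transducer $H$ with at most $2^{\ell/12}$ states differs from $f_Z$ on some word of length $L+1$. Suppose not. Delete the transitions of $H$ whose output is not in $0^*$, and forget the remaining outputs. For $w\in\{0,1\}^L$, the resulting NFA accepts $w0$ exactly when $w\notin Z$. Now take as accepting states those from which this NFA accepts the word $0$. The new NFA contradicts Lemma 4, which proves the claim.

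Let $u(H)$ be the lexicographically first word of length $L+1$ on which $H$ differs from $f_Z$. Our teacher returns $u(H)$ whenever it is a valid counterexample for the actual target. Otherwise it gives any legal answer.

Fix the learner's random choices. Consider the *ideal run*, in which membership queries are answered by $f_Z$ and each hypothesis $H$ receives $u(H)$. This run does not depend on $r$. Its first $q$ queries involve at most $q$ words, counting the words queried and the counterexamples returned. By (2), the functions $f_{Z_r}$ and $f_Z$ agree on all of these words except with probability at most $qe^{-\ell}$. When they agree, the real run coincides with the ideal run for these queries, and item 1 holds.

If the ideal run halts within $q$ queries, its answer is correct for at most one $r$, by Lemma 5. That value of $r$ has probability $K^{-B}\le e^{-\ell}$. Adding the two bounds and averaging over the learner's random choices proves the theorem. ∎

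*Proof (of Corollary 1).* Use the targets $\{0,1\}^L\setminus Z_r$. Accepting at verdict 0 turns the certifier of Lemma 5 into an unambiguous NFA for the target. For the complement, accept at verdict 1 and add a disjoint deterministic component for the words whose length is not $L$.

By Lemma 4, each NFA with at most $2^{\ell/12}$ states differs from $\{0,1\}^L\setminus Z$ on a word of length $L$. The ideal run argument now applies with this language in place of $f_Z$. ∎

*Proof (of Theorem 2).* The certifier guesses one of the following four conditions and verifies it. Here $s$ ranges over $1,\dots,d$.

| Condition | Verdict |
|---|---|
| (a) For some $s$, the $y_t$ share their first $s-1$ bits, and the $x_t$ do not all agree on bit $s$. | 1 |
| (b) All $y_t$ are equal, and $c_t=\pi(x_t,y_t)_t$ for every $t$. | 1 |
| (c) For some $s$, the $x_t$ share their first $s$ bits, and the $y_t$ do not all agree on bit $s$. | 0 |
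| (d) All $x_t$ are equal, and $c_t\ne\pi(x_t,y_t)_t$ for some $t$. | 0 |

Write $i=i(w)$ and $j=j(w)$. Condition (a) gives $i\le s\le j$, and condition (c) gives $j\le s<i$. Under (b), we have $j=\infty$, and either $i<\infty$ or the word spells the password of its address. Under (d), we have $i=\infty$, and either $j<\infty$ or the word spells a wrong password. So all verdicts are correct.

Every word satisfies some condition. It satisfies (a) if $i\le j$ and $i<\infty$, it satisfies (c) if $j<i$, and it satisfies (b) or (d) if $i=j=\infty$.

The initial guess specifies the condition, the index $s$ if needed, and the shared prefix or shared value. There are $O(\sum_{s\le d}2^s)=O(b)$ such guesses. Each is verified with a constant number of states per layer, since the comparison of $c_t$ with $\pi(x_t,y_t)_t$ depends only on the current letter and layer. Lemma 1 gives $n=O(hb)$.

We now describe the teacher. A *candidate* for an address is a word of length $h$ all of whose letters carry that address. Each address has $b^h$ candidates, and exactly one spells its password. The output on an input depends on $\pi$ only if the input begins with a candidate, and then only through whether that candidate spells the password.

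Initially every address is *open*. If a membership query begins with a candidate for an open address, the teacher excludes that candidate as a password. The answer to the query is then determined. While at most $b^h-2$ membership queries have been made, each open address has at least two remaining candidates.

On an equivalence query $H$, the teacher picks an open address, a remaining candidate $u$ for it, and any letter $a$. The correct output on $ua$ is $0^h1$ if $u$ is chosen as the password, and $0^{h+1}$ if another remaining candidate is chosen. At least one of these choices makes $H$ wrong on $ua$. The teacher makes that choice, closes the address, and returns $ua$.

As long as fewer than $b^2$ equivalence queries and at most $b^h-2$ membership queries have been made, some address is open and has two remaining candidates. Two distinct targets are then consistent with all answers, so the learner cannot stop. ∎

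*Proof (of Proposition 1).* For item 1 we use the sampled halving algorithm of [7]. The class contains at most $2^{4n^2}$ functions. Each has a deterministic transducer with at most $2^n$ states, by the subset construction. Indeed, for any reachable set of states and any letter, totality provides an outgoing transition, and single-valuedness forces all such transitions to write the same bit.

Let $V$ be the set of functions in the class that are consistent with the answers so far. Let $\mu$ be the least power of two that bounds the lengths of the counterexamples so far. Sample $t=18(\mu+1)+1$ members of $V$ independently and uniformly.

Fix a nonempty word of length at most $\mu$, and consider the last output bit on that word. By Hoeffding's inequality, a value taken by less than a third of $V$ wins the majority in the sample with probability at most $e^{-t/18}$. There are fewer than $2^{\mu+1}$ such words. So for some sample this happens on none of them.

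Submit the product of the deterministic transducers in that sample, writing the majority bit at each step. It has at most $2^{nt}$ states. A counterexample of length at most $\mu$, followed by one membership query, eliminates at least a third of $V$. A longer counterexample at least doubles $\mu$. Hence there are $O(n^2+\log m)$ rounds.

For item 2 we use the following result of [8]. A function $g:\{0,1\}^*\to\mathrm{GF}(2)$ computed by an $n$-state weighted automaton can be learned from membership and equivalence queries in time polynomial in $n$ and $m$, with weighted automata as hypotheses.

Let $g(u)$ be the last bit of $f_{Z_r}(u)$, with $g(\varepsilon)=0$. Then $g$ is the indicator of $Z_r\cdot\{0,1\}$. By Lemma 5, this language has an unambiguous NFA with $O(n)$ states, and counting its runs modulo 2 gives a weighted automaton for $g$.

A membership query for $g$ takes one query to $f_{Z_r}$. A hypothesis $g'$ is submitted as the function that writes $g'(u)$ after each nonempty input prefix $u$. Any counterexample to this function has a prefix on which $g'$ and $g$ differ, and one membership query finds that prefix. ∎
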